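# Lower and upper bounds for divide-and-segment algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divide-and-segment algorithm cuts a sequence into blocks, replaces each block by a few weighted means, and segments the shortened sequence. Terzi and Tsaparas showed that $k$ means per block give a constant-factor approximation for $k$-segmentation. We ask how many are needed for a factor $1+\varepsilon$ under the least-squares error. Fix the dimension $d$ and let $\alpha=1-2^{-d}$. For $k\ge2$, small $\varepsilon$, and at least $k$ blocks of length $n\ge\varepsilon^{-3}$, we prove a lower bound of
$$\Omega\big(\min\{\varepsilon^{-1},\ \varepsilon^{-\alpha}(\log n)^{1-\alpha}\}\big).$$
The bound also holds, in bits, for arbitrary randomized summaries. We match it up to a constant factor when an optimal segmentation has at most one boundary inside each block, and hence on all inputs when $k=2$. For arbitrary $k$ and arbitrary inputs we show that $O(k/\varepsilon)$ means suffice. The matching bound rests on a geometric theorem: the convex hull of a polygonal curve of unit length in $\mathbb R^{d+1}$ is approximated within $\varepsilon$ by $O(\varepsilon^{-\alpha})$ of its vertices, and this exponent is optimal.

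## 1 Introduction

Long time series are often described by a small number of constant pieces. The best description with $k$ pieces can be found by dynamic programming [2], but this is slow and needs the whole sequence in one place.

The DnS algorithm of Terzi and Tsaparas [17] avoids both difficulties. It divides the sequence into blocks and segments each block optimally into $k$ pieces. It then runs the dynamic program on the weighted means of these pieces. The resulting error is at most 3 times the optimum. No block needs information about any other, so blocks can be processed on different machines, or discarded as a stream goes by.

There are two natural ways to improve the factor 3 while keeping this independence: retain more representatives per block, or choose them more carefully. In this paper we study how much can be gained by both together, for the least-squares error. For blocks of $n$ points in $\mathbb R^d$, the governing quantity is
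$$\Phi(\varepsilon,n)=\min\Big\{\frac1\varepsilon,\ \frac{(\log n)^{1-\alpha}}{\varepsilon^{\alpha}}\Big\},\qquad \alpha=1-2^{-d}.$$

Our main result is that a factor $1+\varepsilon$ requires $\Omega(\Phi)$ representatives per block. This holds for every $k\ge2$, provided that $\varepsilon$ is small, $n\ge\varepsilon^{-3}$, and there are at least $k$ blocks. Summaries of any other kind need $\Omega(\Phi)$ bits.

Conversely, $O(\Phi)$ representatives suffice whenever some optimal segmentation has at most one boundary inside each block. This covers all inputs for $k=2$. For larger $k$ it covers all inputs whose optimal segments are at least as long as a block. In these cases, for $n$ polynomial in $1/\varepsilon$, the optimal summary sizes in dimensions $1,2,3,\dots$ are
$$\varepsilon^{-1/2},\quad \varepsilon^{-3/4},\quad \varepsilon^{-7/8},\quad\dots$$
up to logarithmic factors.

Without any assumption on the input, $O(k/\varepsilon)$ representatives suffice in every dimension. So for fixed $k\ge2$ and $d$, and unrestricted block length, the best factor attainable with $m$ representatives is $1+\Theta(1/m)$. The obvious extension of DnS, which segments each block optimally into $m$ pieces, does not attain it. On long blocks its factor is $1+\Omega(1/\sqrt m)$, already for $k=2$ and $d=1$.

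**1.1 Related Work.** Approximation schemes for segmentation were given by Guha, Koudas and Shim [8] and by Tatti [16]. They keep short lists of candidate boundaries, but the lists depend on the preceding data. Guha [7] proved streaming lower bounds for histograms under the stricter requirement that the error of every segment be reported accurately. Our lower bound asks only for the boundaries.

Summaries that are computed independently and then combined are known as composable coresets [11]. The closest upper bound is that of Rosman et al. [15]. Their coresets have size $O(k\log n/\varepsilon^2)$, stated as $O(k/\varepsilon^2)$ in the long version. They preserve the cost of every segmentation, even a piecewise-linear one. We need to preserve only a near-optimal segmentation, and we obtain smaller summaries for this task.

The best single boundary corresponds to a point on the convex hull of the prefix-sum curve. This fact is used by Romano et al. [14] and, in higher dimensions, by Pishchagina et al. [13], who bound the expected size of the exact hull on random data. We use the same connection for approximate hulls on worst-case data.

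The theorems of Dudley [5] and Bronshteyn and Ivanov [4] approximate a convex body of unit diameter in $\mathbb R^{d+1}$ with $O(\varepsilon^{-d/2})$ facets or vertices. This contains the case $d=1$ of our geometric theorem. For $d\ge2$ it is no better than sampling the curve at spacing $\varepsilon$. Arya, da Fonseca and Mount [1] refine these bounds in terms of surface area by packing Macbeath regions. We borrow the idea of packing shrunken convex regions. To exploit the length of the curve, we pack their projections of every dimension.

**1.2 Roadmap.** Section 2 defines the model and examines the rule used by DnS. Section 3 proves the lower bound. Section 4 proves the geometric theorem, and Section 5 derives the upper bounds. Section 6 treats constrained segmentation problems, and Section 7 lists what remains open.

## 2 Preliminaries

The input $T$ is a sequence of points in $\mathbb R^d$, divided into $\chi$ *blocks* of length $n\ge2$. A *$k$-segmentation* partitions $T$ into at most $k$ intervals, called segments. Its *cost* is the sum of the squared Euclidean distances from the points to the representatives of their segments. The representatives are the segment means unless we specify others.

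A $k$-segmentation is *$\varepsilon$-accurate* if its cost is at most $1+\varepsilon$ times the optimum, where $0<\varepsilon<1$. The cost is the square of the error $E_2$ of [17], so using $E_2$ instead changes $\varepsilon$ only by a constant factor. Logarithms are binary. Hidden constants depend on $d$ only.

**2.1 The summarization problem.** A *rule of size $m$* partitions a block into at most $m$ intervals, called *cells*, without seeing the other blocks. The associated algorithm replaces every cell by its mean, weighted by its length. It outputs an optimal $k$-segmentation of the weighted sequence.

**Problem 1.** *Find the smallest size of a rule whose output is always $\varepsilon$-accurate.*

**Observation 1.** *The output is a cheapest $k$-segmentation of $T$ among those whose boundaries are ends of cells.*

*Proof.* For such a segmentation, with any representatives, the cost on $T$ is the cost on the weighted sequence plus the cost of the cells about their own means. The last term does not depend on the segmentation. □

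Our examples place a short sequence between two long constant runs, which nearly fix the two representatives. We write $r^a$ for $a$ copies of the point $r$.

**Observation 2.** *Let $T=0^a\,B\,r^{a'}$ with $a,a'\ge n/2$, where every point of $B$ is within distance $\Delta$ of both $0$ and $r$. For $0\le b\le|B|$, let $F(b)$ be the cost of cutting after $b$ points of $B$ and using the representatives $0$ and $r$. Let $W\subseteq\{1,\dots,|B|-1\}$. Then every 2-segmentation with no boundary in $W$ costs at least*
$$\min_{b\notin W}F(b)-4\Delta^2|B|^2/n .$$

*Proof.* Suppose the boundary is some $b\in\{0,\dots,|B|\}$. Replacing either representative by the mean of its segment saves at most $(\Delta|B|)^2/(n/2)$.

Now let the boundary range over one of the two constant runs. For fixed representatives the cost is affine in its position. The cost with optimal representatives is therefore concave, and is smallest at an end of the run. The outer end gives a single segment, which is no cheaper than the inner end. The inner ends $0$ and $|B|$ are not in $W$. □

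The following example shows what happens when DnS is simply given more pieces.

**Example 1.** *Let $k=2$, $d=1$, $m\ge25$ and $n\ge8m^3$. The rule that returns an optimal $m$-segmentation of each block can give a cost at least $1+1/(6\sqrt m)$ times the optimum.*

To see this, put $s=\sqrt m$. Let $B$ consist of $m-2$ points alternating between $2$ and $-2$, followed by $s-\frac12$ and $s+\frac12$. The two blocks are $0^{n-m}B$ and $(2s)^n$.

The first block has $m$ jumps. The last has size 1 and all others have size at least 2. Leaving only the last jump uncut costs $\frac12$, and leaving any other uncut costs at least 2. So the rule puts the last two points in one cell.

Now $F(m-1)\le4m+2s^2=6m$. Every point before this position is at most $s-\frac12$, and every later point is at least $s+\frac12$. Hence $F(b)\ge F(m-1)+2s$ for $b\ne m-1$. Apply Observation 2 with $W=\{m-1\}$ and $\Delta=3s$. Since $36m^3/n\le s$, the output costs at least $F(m-1)+s$, which proves the claim.

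## 3 A lower bound for divide and segment

**3.1 The basic construction.** We build a short sequence that stores many bits. Any one of them can be read from the optimal boundary by choosing the right-hand representative suitably.

Let $t\ge4$ be a power of two. Put $\lambda_j=t^{2^j}$ for $0\le j\le d$, and $\Lambda=\lambda_d$. For integers $0\le\tau\le\Lambda$ define the triangular waves
$$p_j(\tau)=\operatorname{dist}(\tau,\,2\lambda_j\mathbb Z)\quad(1\le j\le d),$$
and let $q(\tau)=\big(p_j(\tau)/\sqrt{\lambda_j}\big)_{j=1}^d$. Then $p_d(\tau)=\tau$, and
$$|q(\tau+1)-q(\tau)|^2=\sum_{j=1}^d1/\lambda_j\le1/4. \tag{3.1}$$

Let $Z$ be the set of positive multiples $z<\Lambda$ of $2t$ such that $(z\bmod2\lambda_j)<\lambda_j$ for $1\le j<d$. Each of these $d-1$ conditions fixes one further binary digit of $z$, so
$$|Z|=\frac{\Lambda}{2^dt}-1=\Omega(\Lambda^\alpha).$$

The points $q(z)$ are well separated:
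$$|q(z)-q(z')|\ge2\quad\text{for distinct }z,z'\in Z. \tag{3.2}$$
Indeed, take the least $j\ge1$ with $z\not\equiv z'\pmod{2\lambda_j}$. On $Z$ we have $p_j(z)=z\bmod 2\lambda_j$. Therefore $p_j(z)-p_j(z')$ is a nonzero multiple of $2\lambda_{j-1}=2\sqrt{\lambda_j}$.

Given bits $\sigma\in\{0,1\}^Z$, call the positions $z+\sigma_z$ *marked*. Let $\beta(\tau)$ be 1 at marked positions and 0 elsewhere. Define
$$H(\tau)=\beta(\tau)-\tfrac12|q(\tau)|^2,\qquad S(\tau)=\big(p_1(\tau),\dots,p_{d-1}(\tau),\,H(\tau)-\tau\big).$$
The *gadget* for $\sigma$ is the sequence $x_1,\dots,x_{2\Lambda}$ given by
$$x_\tau=S(\tau)-S(\tau-1)\ \text{ for }\tau\le\Lambda,\qquad x_\tau=(0,\dots,0,-3)\ \text{ for }\tau>\Lambda .$$
In one step $H$ changes by at most $d+1$, so $|x_\tau|\le3d$.

**Lemma 3.1.** *For every $z\in Z$ there is a point $r_z$, independent of $\sigma$, with $2/\sqrt d\le|r_z|\le4$ and the following property. Let $\tau^*=z+\sigma_z$ and*
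$$G(\tau)=\sum_{s\le\tau}\big(|x_s-r_z|^2-|x_s|^2\big).$$
*Then $G(\tau)\le G(\tau^*)-2/d$ for every $\tau\in\{0,\dots,2\Lambda\}$ other than $\tau^*$. Moreover, $G(2\Lambda)\le G(\tau^*)-4\Lambda/d$.*

*Proof.* Put $u_j=p_j(z)/\lambda_j\in[0,1]$, and set
$$w=(u_1,\dots,u_{d-1},1),\qquad \kappa=\frac{4(1+u_d)}{|w|^2}\ge\frac4d,\qquad r_z=-\frac\kappa2w .$$
Then $|r_z|=2(1+u_d)/|w|$ lies in the stated range, and for every $x$,
$$|x-r_z|^2-|x|^2=\kappa\,(1+u_d+\langle w,x\rangle). \tag{3.3}$$
Sum this identity over the first $\tau\le\Lambda$ points. With constants $c,c'$ independent of $\tau$, we obtain
$$\frac{G(\tau)}\kappa=c+\sum_{j=1}^du_jp_j(\tau)+H(\tau)=c'+\beta(\tau)-\tfrac12|q(\tau)-q(z)|^2. \tag{3.4}$$

Consider $\beta(\tau)-\frac12|q(\tau)-q(z)|^2$. At $\tau^*$ it is at least $7/8$, by (3.1). At unmarked positions it is at most 0. At the other marked positions it is at most $1-\frac12(\frac32)^2<0$, by (3.1) and (3.2). This gives the first claim for $\tau\le\Lambda$.

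By (3.3), every step after position $\Lambda$ decreases $G$ by at least $\kappa$. The remaining claims follow. □

**3.2 Analysis of the construction.** To gain the dependence on $n$, we concatenate gadgets at different scales. The length of the right-hand representative then selects a gadget.

**Theorem 3.1.** *For every $d\ge1$ there is $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-3}$ and $\chi\ge k\ge2$.*

*(i) A possibly randomized rule that is $\varepsilon$-accurate with probability at least $2/3$ on every input has size $\Omega(\Phi(\varepsilon,n))$.*

*(ii) Suppose that each block is encoded separately in $m$ bits, with shared randomness allowed. If the boundaries of an $\varepsilon$-accurate $k$-segmentation can be computed from the encodings with probability at least $2/3$, then $m=\Omega(\Phi(\varepsilon,n))$. The same bound holds for the memory of a one-pass algorithm.*

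*Both statements hold even for inputs whose optimal segmentations have at most one boundary strictly inside each block.*

*Proof.* Let $K=100d^2$ and
$$J=\Big\lfloor\min\Big\{\frac{\log n}{12\log K},\ \frac{4^{-2^d}}{400d^3\varepsilon}\Big\}\Big\rfloor .$$
For small $\varepsilon_0$ we have $J\ge1$. Let $t$ be the largest power of two such that $\Lambda=t^{2^d}$ satisfies
$$400d^3\varepsilon J\Lambda\le1. \tag{3.5}$$
Then $t\ge4$ and $\Lambda=\Theta(1/(\varepsilon J))$. Hence
$$J|Z|=\Omega(J^{1-\alpha}\varepsilon^{-\alpha})=\Omega(\Phi(\varepsilon,n)).$$

*The input.* Take $J$ gadgets, numbered $0,\dots,J-1$, each with its own bits. In gadget $i$, multiply every point by $K^{-i}$ and repeat it $K^{2i}$ times. Let $B$ be their concatenation in the order $J-1,\dots,0$. Since $|B|\le\Lambda K^{2J}$, $K^{4J}\le n^{1/3}$ and $\varepsilon^{-2}\le n^{2/3}$, inequality (3.5) gives
$$|B|^2\le n/(400d^3)^2. \tag{3.6}$$

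First let $k=2$. The first block is $X=0^{n-|B|}B$. A *query* is a pair $(i,z)$ with $0\le i<J$ and $z\in Z$. For this query, all remaining blocks are filled with $r=K^{-i}r_z$.

Let $b^*$ be the position in $B$ that corresponds to position $z+\sigma_z$ of gadget $i$, and let
$$W=\{b:\ |b-b^*|<K^{2i}/2\}.$$
The windows $W$ for distinct triples $(i,z,\sigma_z)$ are disjoint. We claim that every $\varepsilon$-accurate segmentation has its boundary in $W$.

*Boundaries outside $W$.* Let $F$ be as in Observation 2. Moving the boundary to the right across a point $x$ decreases $F$ by $|r|^2-2\langle r,x\rangle$. There are three cases.

- On gadget $i$, the function $-F$ is, up to an additive constant, the linear interpolation of the function $G$ of Lemma 3.1, stretched by $K^{2i}$. So $F(b)\ge F(b^*)+1/d$ at every position of this gadget outside $W$, including its two ends.

- On earlier gadgets, $|x|\le3dK^{-i-1}\le|r|/2$. So $F$ is nonincreasing there, and is at least its value at the start of gadget $i$.

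- At the end of gadget $i$ we have $F\ge F(b^*)+4\Lambda/d$. The later gadget $i-s$ has $2\Lambda K^{2i-2s}$ points, and each changes $F$ by at most $|r|^2+2|r||x|\le40dK^{s-2i}$. The total change over all later gadgets is at most $80d\Lambda/(K-1)\le\Lambda/d$.

Thus $F(b)\ge F(b^*)+1/d$ for all $b\notin W$. Apply Observation 2 with $\Delta=7d$. By (3.6), a segmentation with no boundary in $W$ costs at least $F(b^*)+1/(2d)$.

*The optimum.* The squared norms of the points of each scaled gadget sum to at most $18d^2\Lambda$. At most $4\Lambda K^{2i}$ points of $B$ follow $b^*$. Using $|x-r|^2\le2|x|^2+2|r|^2$, we get
$$F(b^*)\le36d^2J\Lambda+128\Lambda\le164d^2J\Lambda .$$
The optimum is at most $F(b^*)$, and $\varepsilon F(b^*)<1/(2d)$ by (3.5). This proves the claim.

*Larger $k$.* Put $k-2$ constant blocks before $X$, with values $De_1,2De_1,\dots,(k-2)De_1$, where $e_1$ is a unit vector. Failing to cut at the end of one of them costs at least $D^2/2$. For large $D$, every $\varepsilon$-accurate segmentation makes these $k-2$ cuts, and the claim applies to its remaining boundary. In particular, an optimal segmentation has only one boundary strictly inside a block.

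*Conclusion.* For (i), fix all the bits. The cells of $X$ do not depend on the query. Each of $J|Z|$ disjoint windows must contain a cell end with probability at least $2/3$. So the size of the rule is at least $\frac23J|Z|$.

For (ii), we use the indexing problem. Alice holds $M$ bits and sends one message to Bob, who must recover a bit of his choice with probability $2/3$. This needs $\Omega(M)$ bits of communication, even with shared randomness [12].

Here $M=J|Z|$. Alice builds $X$ and sends its encoding, or the memory state of the one-pass algorithm after $X$. Bob knows every other block, since he chooses the query. He completes the computation and reads his bit from the window that contains the boundary. □

## 4 Convex hulls of curves

For fixed representatives, the cost of a boundary is an affine function of its position and its prefix sum. A good rule should therefore approximate the convex hull of a curve in $\mathbb R^{d+1}$. We now show that the waves of Section 3 are the worst possible curve, up to a constant factor.

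The basic step takes affine functions $g_i(u)=\langle p_i,u\rangle+c_i$ on the cube $U=[-1,1]^d$. It approximates their upper envelope $f=\max_ig_i$ greedily.

> **Algorithm 1** Greedy envelope
>
> **Input:** Affine functions $g_0,\dots,g_\nu$ on $U$.
> **Output:** A set $P$ with $\max_{i\in P}g_i\ge f-1$ on $U$.
>
> 1. Set $P=\emptyset$.
> 2. While some $u\in U$ has $g_i(u)<f(u)-1$ for all $i\in P$: choose $l$ with $g_l(u)=f(u)$, add $l$ to $P$, and set $u_l=u$.
> 3. Return $P$.

The condition in step 2 can be tested by solving one linear program for each $l$.

**Lemma 4.1.** *If $\sum_i\|p_i-p_{i-1}\|_1\le\Lambda$ and $\Lambda\ge1$, then Algorithm 1 selects $O(\Lambda^\alpha)$ indices.*

*Proof.* Put $t=\Lambda^{2^{-d}}$. For $i\in P$ define
$$C_i=\{v:\ u_i+v\in U,\ (f-g_i)(u_i+v)\le1\}.$$
The function $f-g_i$ is convex and nonnegative, and it vanishes at $u_i$. So $C_i$ is compact and convex and contains 0. Moreover, for $s\ge1$ and $u\in U$,
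$$(f-g_i)(u)\le s\quad\Longrightarrow\quad u-u_i\in sC_i. \tag{4.1}$$

*Types.* For $I\subseteq[d]=\{1,\dots,d\}$, let $\pi_I$ be the projection onto the coordinates in $I$. We measure its images by $|I|$-dimensional volume, with $\operatorname{vol}(\pi_\emptyset C_i)=1$. Assign to each $i\in P$ a *type*, which is an inclusion-maximal set $I$ such that
$$\operatorname{vol}(\pi_IC_i)\ge t^{\,1-2^{|I|}}. \tag{4.2}$$
The empty set satisfies (4.2), so a type exists.

If $i$ has type $I$, then $C_i$ is thin in the remaining directions:
$$z\in C_i-C_i,\ \ \pi_Iz=0\quad\Longrightarrow\quad\|z\|_\infty\le d\,t^{-2^{|I|}}. \tag{4.3}$$
To see this, take $e\notin I$ and consider the fibers of $\pi_{I\cup\{e\}}C_i$ over $\pi_IC_i$. Their length is a nonnegative concave function, and one of them has length at least $|z_e|$. Comparing with a cone under the graph of this function gives
$$\operatorname{vol}(\pi_{I\cup\{e\}}C_i)\ge\frac{|z_e|}{|I|+1}\operatorname{vol}(\pi_IC_i).$$
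By maximality of $I$, the left side is less than $t^{1-2^{|I|+1}}$. Together with (4.2), this proves (4.3).

*Disjoint projections.* Let $i\ne l$ have the same type $I$, and put $p=p_l-p_i$. Suppose that either $I=[d]$ or
$$\|p\|_1\le\rho_I:=t^{2^{|I|}}/(5d).$$
We claim that $\pi_I(u_i+\frac14C_i)$ and $\pi_I(u_l+\frac14C_l)$ are disjoint.

Let $a=(g_l-g_i)(u_l)$ and $a'=(g_i-g_l)(u_i)$. Both are nonnegative. By the selection rule, one of them exceeds 1. Hence
$$h:=\langle p,u_l-u_i\rangle=a+a'\ge1 .$$
If the claim fails, there are $v\in C_i$ and $v'\in C_l$ such that
$$z=(u_l+v'/4)-(u_i+v/4)\quad\text{satisfies}\quad\pi_Iz=0 .$$
At $u_i+v$ we have $g_l-g_i\le f-g_i\le1$, so $\langle p,v\rangle\le1+a'$. At $u_l+v'$ we write $f-g_i=(f-g_l)+(g_l-g_i)$ and obtain
$$0\le(f-g_i)(u_l+v')\le y:=1+a+\langle p,v'\rangle .$$
Put $s=h+y\ge1$. Then
$$\langle p,z\rangle\ge h+\frac{y-1-a}4-\frac{1+a'}4=\frac{3h-2+y}4\ge\frac s4. \tag{4.4}$$

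If $I=[d]$, then $z=0$, which contradicts (4.4). Otherwise, note that $f-g_i\le s$ at both $u_l$ and $u_l+v'$, and hence at $u_l+v'/4$. By (4.1) we have $u_l+v'/4-u_i\in sC_i$. Also $v/4\in sC_i$, so $z\in s(C_i-C_i)$. Now (4.3) gives
$$\langle p,z\rangle\le\rho_I\cdot s\,d\,t^{-2^{|I|}}=s/5,$$
which again contradicts (4.4). The claim follows.

*Counting.* Let $|I|=j$. For $i$ of type $I$, the set $\pi_I(u_i+\frac14C_i)$ lies in a cube of volume $2^j$ and has volume at least $4^{-j}t^{1-2^j}$. A family of pairwise disjoint such sets therefore has at most $8^jt^{2^j-1}$ members.

It follows that at most $8^dt^{2^d-1}=8^d\Lambda^\alpha$ indices have type $[d]$. For any other type, use arc length to split the sequence $p_0,\dots,p_\nu$ into at most $1+\Lambda/\rho_I$ groups of $\ell_1$-diameter at most $\rho_I$. The claim applies within each group. So the number of indices of type $I$ is at most
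$$\big(1+5d\Lambda t^{-2^j}\big)\,8^jt^{2^j-1}=O(t^{2^j-1}+\Lambda/t)=O(\Lambda^\alpha).$$
There are $2^d$ types, and the lemma follows. □

**Theorem 4.1.** *Let $\gamma_0,\dots,\gamma_\nu\in\mathbb R^{d+1}$ be the vertices of a polygonal curve of length $\Lambda$, and let $\eta>0$. There is a set $P$ of $O(1+(\Lambda/\eta)^\alpha)$ indices such that for all $v\in\mathbb R^{d+1}$,*
$$\max_{i\in P}\langle v,\gamma_i\rangle\ \ge\ \max_i\langle v,\gamma_i\rangle-\eta\|v\|_\infty .$$
*In particular, the convex hull of the selected vertices is within Hausdorff distance $\eta$ of the hull of the curve. The exponent $\alpha$ cannot be decreased.*

*Proof.* By scaling we may assume $\eta=1$ and $\|v\|_\infty=1$. On each of the $2(d+1)$ facets of $[-1,1]^{d+1}$, the functions $\langle v,\gamma_i\rangle$ are affine in the $d$ free coordinates. Their gradients are projections of the $\gamma_i$, and so form a curve of $\ell_1$-length at most $\sqrt d\,\Lambda$. Apply Lemma 4.1 on each facet and take the union. The statement about hulls follows because the Hausdorff distance is the largest difference of support functions on unit vectors.

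For optimality, take the curve $(p_1(\tau),\dots,p_d(\tau),H(\tau))$ of Section 3.1, which has length $O(\Lambda)$. By (3.4) and the estimates after it, each marked vertex exceeds every other vertex by at least $7/8$ in some direction $(u_1,\dots,u_d,1)\in[0,1]^{d+1}$. For a small constant $\eta$, all $\Omega(\Lambda^\alpha)$ marked vertices must therefore be selected. □

## 5 Improved rules

We first describe a tool used by both of our rules. A *piece* is an interval of a block. When working on a piece, we number its points $x_1,\dots,x_\nu$ and translate the origin to their mean. Let $V=\sum_s|x_s|^2$.

Let $M_s$ be the largest average of the norms of the points over a subinterval of the piece that contains $s$. In particular $|x_s|\le M_s$.

**Fact 5.1.** (Hardy and Littlewood [10]) *There is an absolute constant $C$ such that $\sum_sM_s^2\le CV$.*

Give point $s$ the *mass* $\omega_s=M_s^2+V/\nu$. The total mass is at most $(C+1)V$. Cut the piece greedily into maximal cells, each of which is a single point or has mass at most $\varepsilon V$. Any two consecutive cells have total mass above $\varepsilon V$, so there are $O(1/\varepsilon)$ cells, with an absolute constant. We call them the *mass cells*. If $V=0$ there is only one.

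**Observation 3.** *Suppose that exactly one boundary lies strictly inside a piece, after point $b$. Let the representatives on its left and right be $L$ and $R$, and let their cost on the piece be $F_0$. If $b\le\nu/2$, then $\nu|R|^2\le4(V+F_0)$. For any $b$, the boundary can be moved to an end of a mass cell at an extra cost of at most $10\varepsilon V+8\varepsilon F_0$.*

*Proof.* The first claim follows by summing $|R|^2\le2|x_s|^2+2|x_s-R|^2$ over $s>b$.

For the second, if $V=0$ then the cost is affine in $b$, and one end of the piece is no worse. Otherwise assume by symmetry that $b\le\nu/2$. A cell with $b$ strictly inside it has mass at most $\varepsilon V$, and hence at most $\varepsilon\nu$ points. Moving $b$ to its left end adds at most $2\varepsilon V+2\varepsilon\nu|R|^2$ to the cost. □

**5.1 One boundary per block.** For a block $x_1,\dots,x_n$ and points $L,R$, write
$$F(b)=\sum_{s\le b}|x_s-L|^2+\sum_{s>b}|x_s-R|^2\qquad(0\le b\le n).$$

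**Lemma 5.1.** *Every block has a set $P$ of $O(\Phi(\varepsilon,n))$ positions such that, for all $L,R\in\mathbb R^d$,*
$$\min_{b\in P}F(b)\le(1+\varepsilon)\min_bF(b).$$

*Proof.* We prove the statement with $49\varepsilon$ in place of $\varepsilon$, which suffices. Cut the block into at most two pieces by an optimal 2-segmentation, and put their ends in $P$.

Let $b$ minimize $F$, and put $F^*=F(b)$. We may assume that $b$ lies strictly inside a piece with $V>0$, because $F$ is affine on a constant piece. From now on we use the notation of this piece. By the choice of the pieces, $V\le F^*$.

If $\varepsilon\log n>1$, add the ends of the mass cells of both pieces to $P$. Then $|P|=O(1/\varepsilon)$, and by Observation 3 the loss is at most $18\varepsilon F^*$.

Now let $\varepsilon\log n\le1$. We describe the positions that serve $b\le\nu/2$. The construction is also applied from the right end, and to the other piece.

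For $1\le 2^j\le\nu/2$, let $Q_j=\{2^j,\dots,2^{j+1}-1\}$ and $\mu_j=\min_{s\in Q_j}\sqrt{\omega_s}>0$. Consider the curve
$$\gamma_s=\big(\mu_j^2\,s,\ \mu_j(x_1+\dots+x_s)\big),\qquad s\in Q_j .$$
The step that ends at $\gamma_s$ has length at most $\mu_j^2+\mu_j|x_s|\le2\omega_s$. So the curve has length at most $2\omega(Q_j)$, where $\omega(Q_j)$ is the mass of $Q_j$. Apply Theorem 4.1 with $\eta=\varepsilon V$, and add the selected positions to $P$.

There are at most $\log n$ sets $Q_j$, and their total mass is $O(V)$. By concavity, the number of positions added is
$$\sum_jO\Big(1+\Big(\frac{\omega(Q_j)}{\varepsilon V}\Big)^{\alpha}\Big)=O\big(\log n+\varepsilon^{-\alpha}(\log n)^{1-\alpha}\big)=O(\Phi(\varepsilon,n)).$$

It remains to bound the loss. Let $b\in Q_j$ and $\theta=\sqrt{F^*/V}\ge1$. Observation 3 gives $|R|^2\le8F^*/\nu$. Since $\mu_j^2\ge V/\nu$, we have $|R|\le3\theta\mu_j$.

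Let $\bar x$ be the mean of $x_1,\dots,x_b$. The interval $\{1,\dots,2^{j+1}-1\}$ contains $Q_j$ and has fewer than $2b$ points. So $|\bar x|\le2M_s$ for all $s\in Q_j$, and hence $|\bar x|\le2\mu_j$. Moving $b$ to the left end of the piece does not decrease $F$, which means that $|\bar x-L|\le|\bar x-R|$. Therefore
$$|L|\le|R|+2|\bar x|\le7\theta\mu_j .$$

On $Q_j$ we have $F(s)=\text{const}-\langle v,\gamma_s\rangle$, where
$$v=\Big(\frac{|R|^2-|L|^2}{\mu_j^2},\ \frac{2(L-R)}{\mu_j}\Big),\qquad\|v\|_\infty\le49\theta^2 .$$
By Theorem 4.1, some selected position loses at most $49\theta^2\varepsilon V=49\varepsilon F^*$. □

**Theorem 5.1.** *There is a rule of size $O(\Phi(\varepsilon,n))$, independent of $k$, that is $\varepsilon$-accurate whenever some optimal $k$-segmentation has at most one boundary strictly inside each block. For $k=2$ it is $\varepsilon$-accurate on every input.*

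*Proof.* Use the positions of Lemma 5.1 as the ends of the cells. Take such an optimal segmentation and keep its representatives fixed. Move every boundary that is strictly inside a block to the best cell end of that block.

The order of the boundaries is preserved, although a segment may become empty. The cost on each block grows by a factor of at most $1+\varepsilon$. Observation 1 completes the proof. □

Under the hypotheses of Theorem 3.1, the answer to Problem 1 for these inputs is therefore $\Theta(\Phi(\varepsilon,n))$.

**5.2 Arbitrary inputs.** Several boundaries in one block cannot be moved independently, because they might cross. The mass cells still suffice.

**Theorem 5.2.** *There is a rule of size $O(k/\varepsilon)$, with an absolute constant, that is $\varepsilon$-accurate on every input in every dimension.*

*Proof.* Let $k\bar V$ be the cost of an optimal $k$-segmentation of the block alone. Cut the block greedily into maximal pieces with $V\le\bar V$.

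Group consecutive pieces into disjoint pairs. Each pair, taken as one segment, costs more than $\bar V$. At most $k-1$ pairs are cut by the optimal segmentation of the block, and fewer than $k$ pairs can be left uncut. So there are fewer than $4k$ pieces. The rule returns their mass cells.

Take an optimal $k$-segmentation of $T$, and let $F_X$ be its cost on the block. Then $F_X\ge k\bar V$. We move its boundaries to cell ends, treating each piece separately. Observation 3 handles pieces with one boundary strictly inside.

Consider a piece with at least two boundaries strictly inside. Call a segment *inner* if both of its ends are among these boundaries. Let $A$ be a cell with a boundary strictly inside it. Then $A$ has mass at most $\varepsilon V$ and meets an inner segment $I=I(A)$. Let $c_I$ be the mean of $I$.

Choose a subinterval of $A$ that has $\min\{|A|,|I|\}$ points and meets $I$. Its union with $I$ has at most $2|I|$ points, so $M_s\ge|c_I|/2$ at each of its points. Hence
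$$\min\{|A|,|I|\}\cdot|c_I|^2\le4\varepsilon V. \tag{5.1}$$

We modify the segmentation in two steps.

1. For every such cell with $|I(A)|<|A|$, change the representative of $I=I(A)$ to 0. By (5.1), this costs $|I||c_I|^2\le4\varepsilon V$.

2. Assign every such cell $A$ entirely to $I(A)$, by pushing the boundaries inside $A$ to its two ends. The current representative $c$ of $I(A)$ satisfies $|A||c|^2\le4\varepsilon V$, either by (5.1) or because $c=0$. So the new cost on $A$ is at most $2\varepsilon V+8\varepsilon V$.

No segments are added, and the extra cost is at most $14\varepsilon\bar V$ per boundary. Including the pieces handled by Observation 3, the extra cost on the block is at most
$$14\varepsilon k\bar V+8\varepsilon F_X\le22\varepsilon F_X .$$
Rescale $\varepsilon$ and apply Observation 1. □

For fixed $k$ and $d$, this matches Theorem 3.1 once $\log n\ge1/\varepsilon$. For fixed $d$, both of our rules can be computed with polynomially many real arithmetic operations.

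**5.3 Recursive application.** For $k=2$, the standard merge-and-reduce technique [3] shows that the exponent $\alpha$ is also attained in one pass, up to logarithmic factors.

**Corollary 5.1.** *An $\varepsilon$-accurate 2-segmentation of a stream of known length $N$ can be found in one pass, keeping $O(\varepsilon^{-\alpha}\log^2N)$ weighted points between updates.*

*Proof.* Build a balanced binary tree over the stream from the bottom up, and put $\delta=\varepsilon/(2\lceil\log N\rceil)$. Each node stores a partition of its interval into cells, with their means and lengths.

To merge two nodes, replace each point by the mean of its cell and apply Lemma 5.1 with accuracy $\delta$. Then replace each selected position by the two ends of its cell. This loses nothing, since $F$ is now affine on each cell.

At cell ends, the true cost exceeds the cost on the averaged sequence by a nonnegative constant. So for all $L$ and $R$, each level loses a factor of at most $1+\delta$, and the total factor is at most $1+\varepsilon$. At any time we keep $O(\log N)$ nodes, each with $O(\Phi(\delta,N))=O(\varepsilon^{-\alpha}\log N)$ cells. □

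## 6 Applications to other segmentation problems

Terzi and Tsaparas also propose DnS as a first step for constrained problems. In $(k,h)$-segmentation [6], at most $h$ distinct representatives may be used. In unimodal segmentation [9], the representatives must first increase and then decrease. Both constraints remain satisfied when a segment is deleted.

**Corollary 6.1.** *For either problem, suppose that some optimal solution has at most one boundary strictly inside each block. Apply the rule of Theorem 5.1, and solve the problem on the weighted sequence within a factor $\rho\ge1$ in cost. The result costs at most $\rho(1+\varepsilon)$ times the optimum on $T$.*

*Proof.* The proof of Theorem 5.1 changes neither the representatives nor their order. So it yields a feasible solution with boundaries at cell ends and cost at most $1+\varepsilon$ times the optimum. As in Observation 1, costs on $T$ exceed costs on the weighted sequence by a fixed nonnegative amount. The factor $\rho$ therefore carries over. □

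The same summary serves all values of $k$ and $h$ for which the hypothesis holds.

## 7 Conclusions

We proved a lower bound on the size of independent block summaries for least-squares segmentation. It is tight for a single boundary, and more generally for one boundary per block. For fixed $k$ and $d$ it is also tight on arbitrary inputs, once $\log n\ge1/\varepsilon$. The exponent $1-2^{-d}$ comes from the approximation of convex hulls of curves. Segmenting each block optimally is not the best use of a summary of a given size.

One case remains open. When $k\ge3$ and several boundaries may fall in the same block, we know only that the optimal size lies between $\Omega(\Phi(\varepsilon,n))$ and $O(k/\varepsilon)$. We have also not considered the $E_1$ error.
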